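# The SLIM Path Does Not Identify Sampling Uncertainty When Batch Sizes Are Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SLIM algorithm of Chen et al. (2025) estimates overidentified GMM models from independent Jacobian and moment mini-batches. Its random-scaling interval uses only the iterates and can be conservative when the Jacobian batch size is fixed. We show that, for first-order SLIM, no method based on the path can remove this conservativeness in general. For every pair of batch sizes, we construct correctly specified nonlinear models of fixed dimension whose updates have the same population law, although their sampling variances differ by an arbitrarily large factor. With $n$ observations and $o(n^2)$ iterations, any pointwise valid path-based interval must be essentially as long as a normal interval built on the random-scaling variance bound. This holds at almost all of the constructed models, along a subsequence of sample sizes, and that length is attainable. In contrast, under the original assumptions, the iterates permit exact inference whenever the Jacobian batch size is not eventually constant and its average inverse converges. Under misspecification, an example shows that no batch schedule suffices.

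**Keywords:** generalized method of moments, stochastic approximation, random scaling, incomplete U-statistics, partial identification

## 1. Introduction

Averaged stochastic gradient descent (Polyak and Juditsky, 1992) produces a measure of uncertainty along with its estimate. In M-estimation, the noise in each update is the score of an observation, so the fluctuations of the iterates reveal the sampling variance. Random scaling (Kiefer, Vogelsang, and Bunzel, 2000; Lee et al., 2022), batch means (Chen et al., 2020), and the online bootstrap (Fang, Xu, and Yang, 2018) all exploit this fact.

Overidentification weakens the link. For a model $\mathbb E[g(z_i,\theta_o)]=0$, the first-order SLIM algorithm of Chen et al. (2025) iterates

$$
\theta_t^*=\theta_{t-1}^*-\gamma_t\,\xi_t(\theta_{t-1}^*),\qquad \xi_t(\theta)=\tilde G_t(\theta)'\tilde g_t(\theta),\tag{1}
$$

where $\tilde G_t$ and $\tilde g_t$ average the Jacobian and the moments over independent mini-batches. Noise in $\tilde G_t$ moves the iterates but has no first-order effect on the full-sample estimator. Their random-scaling interval counts this noise as sampling uncertainty, which yields an upper bound on the sampling variance (their Corollary 1). The gap can be large. For the main coefficient in their LinkedIn application, the reported refinement-stage decomposition puts the bound at about 8.6 times the sampling variance.

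Random scaling uses only partial sums of the iterates. A better procedure might separate the two sources of noise through higher moments of the updates or through the repeated use of observations. This paper determines when that is possible for first-order SLIM.

Our main result is a lower bound for fixed batch sizes and $o(n^2)$ iterations. We construct a family of models, satisfying all the assumptions of Chen et al., whose paths are asymptotically indistinguishable. Across this family, the sampling variance ranges from nearly zero to nearly the random-scaling bound. At almost every member, a valid path-based interval must allow for essentially the whole bound, at least along a subsequence of sample sizes. This remains true if the procedure knows the moment function and can evaluate each $\xi_t$ at every parameter value.

We then show that a constant batch size is the only obstacle under correct specification. If the Jacobian batch size changes infinitely often and its average inverse converges, the iterates consistently estimate the sampling variance. One extra Jacobian draw at iterations $1,4,9,\ldots$ is enough. Under misspecification this remedy fails for every schedule.

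The closest results are those of Chen et al. (2025). They prove that random scaling is exact if Jacobian noise vanishes or the number of iterations is $o(n)$, and they give no lower bound. Belomestny, Naumov, and Samsonov (2026) prove lower bounds on the rates of Gaussian approximation and covariance estimation for averaged stochastic gradient descent. The obstruction here is a failure of identification. The stochastic GMM methods of Chen et al. (2023) and Nguyen (2026) store the Jacobian and weighting matrix, so they use more than the path.

Several ideas come from elsewhere. The updates form an incomplete U-statistic (Blom, 1976), whose projection variance is usually estimated from tuples that share an observation (Mentch and Hooker, 2016). Menzel (2021) proves a different, nonuniformity result for fully observed two-way arrays. Transferring a length bound between indistinguishable models follows Low (1997), and the almost-everywhere formulation follows Le Cam (1953). The new ingredient is an exact match of update laws that survives resampling from a finite dataset.

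Section 2 gives the setting, and Section 3 states the lower bound. Section 4 treats varying batch sizes, Section 5 treats misspecification, and Section 6 concludes. Appendix A proves the main results, and Appendix B proves the lemmas.

## 2. Setting

### 2.1 Model and Algorithm

Let $\theta\in\Theta\subset\mathbb R^d$ and $G(z,\theta)=\partial g(z,\theta)/\partial\theta'$, with sample averages $\bar g_n$ and $\bar G_n$. Let $\hat\theta_n$ minimize $\|\bar g_n\|^2$, and put $\bar Q_n(\theta)=\frac12\|\bar g_n(\theta)\|^2-\frac12\|\bar g_n(\hat\theta_n)\|^2$.

Iteration $t$ of (1) draws $b_t$ observations for $\tilde G_t$ and $B_g$ observations for $\tilde g_t$, independently and uniformly from the sample. The schedule $(b_t)$ is a deterministic sequence that does not depend on $n$. The starting value is fixed, and $\gamma_t=\gamma_0t^{-a}$ with $a\in(1/2,1)$. The estimator $\bar\theta_N^*$ averages the first $N$ iterates. Except in Section 5, we maintain

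$$
N\to\infty,\qquad N^{1-a}/n\to0,\qquad N^{-1}\sum_{t\le N}b_t^{-1}\to\beta .
$$

The following condition restates Assumptions 3 and 4 of Chen et al. We call a model *regular* if it holds.

**Assumption 1 (Regularity).** The observations are i.i.d., and $g(z,\cdot)$ is twice continuously differentiable. The set $\Theta$ is convex and almost surely contains $\hat\theta_n$ and all iterates. For some $p>1/(1-a)$ and positive constants $c,\delta_0,M$:

1. $\mathbb E[g(z_i,\theta)]$ has a unique zero $\theta_o$, which is interior. With $G_o=\mathbb E[G(z_i,\theta_o)]$, the matrices $H=G_o'G_o$ and $\Omega=\operatorname{Var}g(z_i,\theta_o)$ are positive definite.
2. $\|g(z_i,\theta_o)\|$, $\sup_\theta\|G(z_i,\theta)\|$, and the Lipschitz constant of $G(z_i,\cdot)$ have finite moments of order $2p$.
3. With probability approaching one, $\nabla^2\bar Q_n\ge cI$ within distance $\delta_0$ of $\hat\theta_n$, while $\bar Q_n\ge c$ and $\|\nabla\bar Q_n\|^2\ge c$ elsewhere. On the same event, $\nabla^2\bar Q_n\le MI$ and $n^{-1}\sum_i\|g(z_i,\cdot)\|^{2p}\le M(\bar Q_n^p+1)$ throughout $\Theta$.

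With $\Delta_i=G(z_i,\theta_o)-G_o$, define $\Sigma_1=G_o'\Omega G_o$, $\Sigma_2=\mathbb E[\Delta_i'\Omega\Delta_i]$, and

$$
V=H^{-1}\Sigma_1H^{-1},\qquad \Lambda=B_g^{-1}H^{-1}(\Sigma_1+\beta\Sigma_2)H^{-1}.
$$

For a regular model, Theorem 8 of Chen et al., applied with singleton clusters, gives

$$
\big(\sqrt n(\hat\theta_n-\theta_o),\ \sqrt N(\bar\theta_N^*-\hat\theta_n)\big)\xrightarrow{d}\mathcal N\big(0,\operatorname{diag}(V,\Lambda)\big).\tag{2}
$$

### 2.2 Path-Based Inference

For a nonzero row vector $R$, consider inference on $R\theta_o$, with $R=1$ when $d=1$. Define

$$
s_n^2=R\Big(\frac Vn+\frac\Lambda N\Big)R',\qquad
\bar s_n^2=R\Big(\frac{B_g\Lambda}n+\frac\Lambda N\Big)R'.
$$

The correct standard error is $s_n$. Random scaling is calibrated to $\bar s_n$, using the inequality $V\le B_g\Lambda$. Let $\Psi(x)=\mathbb P(|\mathcal N(0,1)|\le x)$ and $q_\alpha=\Psi^{-1}(1-\alpha)$.

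An interval $C_n$ is *path-based* if it depends on the sample and the mini-batch draws only through the functions $\xi_1,\ldots,\xi_N$ on $\Theta$. It may also use $n$, the tuning parameters, the function $g$, and independent randomization. This class includes every function of the iterates. It also includes additional runs within $\Theta$ that reuse the updates with random multipliers or other learning rates.

The interval is *valid* at a model if $\liminf_n\mathbb P(R\theta_o\in C_n)\ge1-\alpha$. It has *oracle length* there if $|C_n|/(2q_\alpha s_n)\to1$ in probability. Neither definition requires uniformity over models.

## 3. A Lower Bound for Fixed Batch Sizes

### 3.1 Main Result

**Theorem 1 (Indistinguishable Paths).** Suppose $b_t=B_G$ for all $t>t_0$, and $N=o(n^2)$. Let $0<\varepsilon<1-\alpha$. There are a moment function with $d=1$, an open Euclidean ball $\mathcal O$, and finitely supported distributions $P_{\rho,F}$, indexed by $\rho\in[0,1]$ and $F\in\mathcal O$, with the following properties. None of these objects depends on $n$.

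(i) Each model is regular. Its $\theta_o$ and $\Lambda$ depend only on $F$, and
$$
\big|V/(B_g\Lambda)-\rho\big|\le\varepsilon .
$$

(ii) Let $F$ be drawn from a continuous density with compact support in $\mathcal O$. The total variation distance between the laws of $(\xi_t)_{t_0<t\le N}$ under any two values of $\rho$ tends to zero.

(iii) Let $C_n$ be path-based and valid at every $P_{1,F}$. For each $\rho$ and Lebesgue-almost every $F$,
$$
\limsup_{n\to\infty}\ \mathbb E_{\rho,F}\,\Psi\Big(\frac{|C_n|}{2\bar s_n}\Big)\ge1-\alpha-\varepsilon .\tag{3}
$$
In particular, $\limsup_n\mathbb E_{\rho,F}|C_n|/(2\bar s_n)\ge q_{\alpha+\varepsilon}$.

At $\rho=0$, the sampling variance is at most a fraction $\varepsilon$ of the random-scaling bound. If also $N/n\to\infty$, then $\liminf\bar s_n/s_n\ge\varepsilon^{-1/2}$. Hence no path-based interval that is valid at all regular models has expected length within a constant factor of the oracle length at all of them. Theorem 2 below shows that the length $2q_\alpha\bar s_n$ is attainable.

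### 3.2 Construction

We first build models in which an observation supplies a row index to the Jacobian batch and a column of numbers to the moment batch.

Put $L=B_G+2$ and $\mathcal S=\{-L,\ldots,L\}$. Only finitely many $\gamma_t$ exceed one. We can therefore choose $T>L$ such that every recursion $\theta_t^*=(1-\gamma_t)\theta_{t-1}^*+\gamma_tY_t$ with $|Y_t|\le L$ remains in $\Theta=[-T,T]$.

For $z=(x,v,w)$, with $x$ scalar and $v,w$ of equal dimension, define

$$
g(z,\theta)=\begin{pmatrix}\theta-x\\ \theta v-w\\ \sqrt{4T^2-\theta^2}\;v\end{pmatrix}.\tag{4}
$$

In the product of a Jacobian and a moment, the third block cancels the random slope generated by the second:

$$
G(z,\theta)'g(\tilde z,\theta)=\theta-\tilde x-v'\tilde w.\tag{5}
$$

**Lemma 1 (Arrays as Moment Models).** Let $\mathcal I$ be finite. Let $i\in\mathcal I$ and $u\in\mathcal S^{\mathcal I}$ be independent, each with full support, and write $p_\iota=\mathbb P(i=\iota)$. Suppose every coordinate $u(\iota)$ has mean $\vartheta$. There is an observation $z=z(i,u)$ for which (4) is regular, with $\theta_o=\vartheta$, $H=1$, and $V=\operatorname{Var}\sum_\iota p_\iota u(\iota)$. Its updates are

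$$
\xi_t(\theta)=\theta-Y_t,\qquad Y_t=\frac1{b_tB_g}\sum_{m=1}^{b_t}\sum_{j=1}^{B_g}u^{(j)}(i_m),
$$

where the $i_m$ come from the Jacobian batch and the $u^{(j)}$ from the moment batch.

Write $Y$ for this average when the batch sizes are $B_G,B_g$ and all draws come from the population. Then $\theta_o=\mathbb EY$ and $\Lambda=\operatorname{Var}Y$.

Two kinds of column explain why the law of $Y$ need not determine $V$. Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs.

- A *common* column has the same entry $\sigma_1+\cdots+\sigma_{B_G}$ in every row.
- An *idiosyncratic* column has the entry $B_G\sigma_l$ in row $l$.

Their sums over $B_G$ distinct rows have the same law. Their averages over many rows behave differently, since the first has variance $B_G$ and the second has variance near zero.

This match is only approximate, because a Jacobian batch sometimes repeats a row. With a fixed number of moments, a long path would detect the discrepancy. It could also detect the $n^{-1/2}$ fluctuations of the empirical distribution. The next lemma handles both problems by matching an entire open set of laws exactly.

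**Lemma 2 (Exact Matching).** For every $\delta>0$, there are a finite set $\mathcal I$ and an open ball $\mathcal O$ in the simplex of laws on $(B_GB_g)^{-1}\mathbb Z\cap[-L,L]$ with the following property. For each $\rho\in[0,1]$ and $F\in\mathcal O$, there is a law $\mu_{\rho,F}$ of $(i,u)$, smooth in $F$ and satisfying the hypotheses of Lemma 1, under which

$$
Y\sim F,\qquad \big|V/(B_g\Lambda)-\rho\big|\le\delta,\qquad \mathbb P(u\ne0)\le\delta .
$$

Let $P_{\rho,F}$ be the resulting law of $z$, and let $V_\rho(F)$ be its sampling variance. The last lemma passes from population draws to resampling.

**Lemma 3 (Resampling).** Fix $\rho$ and let $N=o(n^2)$. Draw $F$ from a continuous density $\pi$ with compact support in $\mathcal O$, draw the sample from $P_{\rho,F}$, and run SLIM. On an extension of the probability space, there are

- a random law $F^\circ\sim\pi$,
- variables $Y_t^\circ$ that are i.i.d. from $F^\circ$ given $F^\circ$, and
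- a standard normal $Z$ independent of both,

such that $\mathbb P(Y_t=Y_t^\circ\text{ for all }t_0<t\le N)\to1$, $F-F^\circ=o_p(1)$, and

$$
\theta_o(F)=\theta_o(F^\circ)+\sqrt{V_\rho(F^\circ)/n}\;Z+o_p(n^{-1/2}).\tag{6}
$$

Thus $\rho$ determines the size of the sampling error in (6) but asymptotically leaves no trace in the path.

### 3.3 General Moment Functions with One Moment Draw

Theorem 1 uses a special moment function to cover all batch sizes. When $B_g=1$, a similar failure occurs at every model in a broad class. That class includes linear instrumental variables with finitely supported data and a positive regressor and instruments.

**Proposition 1.** Let $d=B_g=1$, $b_t\equiv B_G$, and $N=O(n)$. Take any regular model with finitely supported data, compact $\Theta$, and infinitely differentiable $g(z,\cdot)$. There is a second model, with a nonrandom Jacobian, that has the same $\theta_o$ and $\Lambda$ and has sampling variance $\Lambda$. It satisfies Assumption 1 except that its $\Omega$ is singular. The laws of $(\xi_t)_{t\le N}$ in the two models are mutually contiguous.

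Consequently, a statistic of the updates alone that is consistent for $V$ in the first model also converges to $V$ in the second. It understates the sampling variance there whenever the first model has $\Sigma_2>0$.

## 4. Inference with Varying Batch Sizes

We return to arbitrary regular models and any $d$. The iterates reveal

$$
X_t=(\theta_{t-1}^*-\theta_t^*)/\gamma_t=\xi_t(\theta_{t-1}^*),
$$

whose second moment is approximately $(\Sigma_1+\Sigma_2/b_t)/B_g$. If $b_t$ varies, we can extrapolate to $1/b_t=0$. McCandlish et al. (2018) use two batch sizes in a similar way to separate a gradient from its noise.

Suppose $(b_t)$ is not eventually constant. If $b_t\to\infty$, set $\omega_t=1/N$. Otherwise let $b=\liminf b_t$, and define

$$
I_0=\{t\le N:b_t=b\},\qquad I_1=\{t\le N:b_t>b\},\qquad \lambda=\frac1{|I_1|}\sum_{t\in I_1}\frac b{b_t},
$$

$$
\omega_t=\frac1{1-\lambda}\left(\frac{1\{t\in I_1\}}{|I_1|}-\lambda\frac{1\{t\in I_0\}}{|I_0|}\right).
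$$

Both sets grow without bound, and $\lambda\le b/(b+1)$. In either case,

$$
\sum_t\omega_t=1,\qquad \sum_t\frac{\omega_t}{b_t}\to0,\qquad \sum_t|\omega_t|=O(1),\qquad \max_t|\omega_t|\to0.\tag{7}
$$

We estimate $H$ from a fluctuation–dissipation identity of the kind studied by Yaida (2019). With $I=\{t:N/2<t\le N\}$ and $\Gamma=\sum_{t\in I}\gamma_t$, put

$$
S=\frac1\Gamma\sum_{t\in I}(\theta_{t-1}^*-\bar\theta_N^*)(\theta_{t-1}^*-\bar\theta_N^*)',\qquad U=\frac1\Gamma\sum_{t\in I}\gamma_tX_tX_t'.
$$

Let $\hat H$ solve $\hat HS+S\hat H=U$, and define

$$
\hat\Lambda=\hat H^{-1}\Big(\frac1N\sum_{t\le N}X_tX_t'\Big)\hat H^{-1},\qquad
\hat V=B_g\hat H^{-1}\Big(\sum_{t\le N}\omega_tX_tX_t'\Big)\hat H^{-1}.
$$

**Theorem 2 (Inference from the Iterates).** At every regular model, the following hold.

(i) $\hat H\to H$ and $\hat\Lambda\to\Lambda$ in probability. The interval
$$
R\bar\theta_N^*\pm q_\alpha\big\{R(B_g\hat\Lambda/n+\hat\Lambda/N)R'\big\}^{1/2}
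$$
is valid and has length $2q_\alpha\bar s_n\{1+o_p(1)\}$.

(ii) If $(b_t)$ is not eventually constant, then $\hat V\to V$ in probability. The interval
$$
R\bar\theta_N^*\pm q_\alpha\big\{R(\hat V/n+\hat\Lambda/N)R'\big\}^{1/2}
$$
has limiting coverage $1-\alpha$ and oracle length.

These expressions are well defined with probability approaching one, and either interval is set to $\{R\bar\theta_N^*\}$ otherwise. Together, the two theorems characterize the schedules that permit exact inference.

**Corollary 1.** Suppose $n=O(N)$ and $N=o(n^2)$. A path-based interval that is valid and has oracle length at every regular model exists if and only if $(b_t)$ is not eventually constant.

**Remark 1 (Scope).** Theorem 1 does not say that the random-scaling bound is necessary at every model. Nor does it restrict procedures that inspect $\tilde G_t$ and $\tilde g_t$ separately or revisit the full sample. Plug-in inference and the second-order refinement of Chen et al. use such information.

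## 5. Misspecification

Chen et al. leave inference under misspecification for future work. The target is then the minimizer of $\|\mathbb E[g(z_i,\theta)]\|^2$. The sampling variance involves the covariance between the moment and the Jacobian of the same observation, and independent batches can hide that covariance completely. The situation resembles the unidentified covariance of potential outcomes in Neyman's variance bound (see Aronow, Green, and Lee, 2014).

**Proposition 2.** Let both batch sizes follow arbitrary deterministic schedules, and let $N$ be any function of $n$. For every $\varepsilon\in(0,1)$, there are misspecified models $P_{+,F}$ and $P_{-,F}$ for (4), indexed by an open ball in $\mathbb R^2$, whose GMM estimators have asymptotic variances $V_-(F)\le\varepsilon V_+(F)$. Any path-based interval that is valid for the population minimizer at every $P_{+,F}$ satisfies

$$
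\limsup_{n\to\infty}\ \mathbb E_{-,F}\,\Psi\Big(\frac{\sqrt n\,|C_n|}{2\sqrt{V_+(F)}}\Big)\ge1-\alpha\qquad\text{for almost every }F.
$$

## 6. Conclusion

For first-order SLIM with fixed batch sizes and $o(n^2)$ iterations, the variance bound behind random scaling can be arbitrarily loose and still be the best that the path supports. Under correct specification, occasional changes in the Jacobian batch size restore exact inference.

Two cases remain open. We do not know whether Theorem 1 holds within linear moment models for all batch sizes. We also do not cover iteration counts between $n^2$ and $n^{1/(1-a)}$, which the theory of Chen et al. allows.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

Apply Lemma 2 with $\delta=\varepsilon/(1+2t_0B_g)$. Part (i) follows from Lemmas 1 and 2. Part (ii) follows from Lemma 3, because the law of $(Y_t^\circ)$ does not depend on $\rho$.

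For (iii), let $C_n'$ be the interval computed after replacing $Y_1,\ldots,Y_{t_0}$ by zero. These values are already zero unless one of the first $t_0B_g$ moment draws has $u\ne0$. Hence $\mathbb P(C_n\ne C_n')\le t_0B_g\delta$ in every model.

Fix $\pi$, and put $s_{1,n}^2(F)=V_1(F)/n+\Lambda(F)/N$. Use Lemma 3 with $\rho=1$. Let $C_n^\circ$ be $C_n'$ computed from $(Y_t^\circ)$, and let $\tilde F$ and $\bar Y$ be the empirical law and mean of these variables.

The density $\pi$ is continuous and almost surely positive at $F^\circ$. By the Bernstein–von Mises theorem for the multinomial model (van der Vaart, 1998, Theorem 10.1), the conditional law of $\sqrt N\{\theta_o(F^\circ)-\bar Y\}$ given $(Y_t^\circ)$ is within $o_p(1)$ of $\mathcal N(0,\Lambda(\tilde F))$ in total variation.

In (6), we may replace $V_1(F^\circ)$ by $V_1(\tilde F)$. Since $Z$ is independent of $(F^\circ,(Y_t^\circ))$, the ratio $\{\theta_o(F)-\bar Y\}/s_{1,n}(\tilde F)$ is the sum of an $o_p(1)$ term and a variable whose conditional law approaches $\mathcal N(0,1)$. An interval of length $2x$ has standard normal probability at most $\Psi(x)$. Therefore

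$$
\int\mathbb P_{1,F}(\theta_o\in C_n')\,\pi(F)\,dF\le \mathbb E\,\Psi\Big(\frac{|C_n^\circ|}{2s_{1,n}(F^\circ)}\Big)+o(1).
$$

By validity and Fatou's lemma, the left side is at least $1-\alpha-t_0B_g\delta-o(1)$. The expectation on the right does not depend on $\rho$. Applying Lemma 3 with an arbitrary $\rho$, and returning from $C_n'$ to $C_n$, gives

$$
\liminf_n\int\mathbb E_{\rho,F}\,\Psi\Big(\frac{|C_n|}{2s_{1,n}(F)}\Big)\pi(F)\,dF\ge1-\alpha-2t_0B_g\delta .
$$

Lemma 2 gives $s_{1,n}\ge(1-\delta)\bar s_n$, and concavity gives $\Psi((1-\delta)x)\ge\Psi(x)-\delta$. Write $m_n(F)$ for the expectation in (3). We have shown that $\liminf_n\int m_n\pi\ge1-\alpha-\varepsilon$.

Since $0\le m_n\le1$, the reverse Fatou lemma yields $\int(\limsup_nm_n)\pi\ge1-\alpha-\varepsilon$. This holds for every $\pi$, so (3) holds almost everywhere. Jensen's inequality gives the bound on expected length. ∎

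### A.2 Proof of Proposition 1

Under population draws, the update is one of finitely many distinct functions $\xi^{(1)},\ldots,\xi^{(k)}$, with positive probabilities $F=(F_1,\ldots,F_k)$. Put $Q(\theta)=\frac12\|\mathbb Eg(z_i,\theta)\|^2$, and let a dot denote differentiation. Independence of the batches gives $\sum_jF_j\xi^{(j)}=\dot Q$.

Let $\Xi_j(\theta)=\int_{\theta_o}^\theta\xi^{(j)}$. The second model has an observation $J\sim F$ and the moments

$$
g_j^\dagger(J,\theta)=\eta\,\Xi_j(\theta)+\frac{1\{J=j\}-F_j}{\eta},\qquad j=1,\ldots,k,
$$

$$
g_0^\dagger(\theta)=(\theta-\theta_o)\left\{\frac{2Q(\theta)-\eta^2\sum_j\Xi_j(\theta)^2}{(\theta-\theta_o)^2}\right\}^{1/2}.
$$

The functions $\Xi_j/(\theta-\theta_o)$ and $2Q/(\theta-\theta_o)^2$ are smooth on $\Theta$, and the latter is positive. Hence $g_0^\dagger$ is smooth for small $\eta>0$. The Jacobian is nonrandom, $\|\mathbb Eg^\dagger\|^2=2Q$, and the update equals

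$$
\dot Q+\sum_j(1\{J=j\}-F_j)\,\xi^{(j)}=\xi^{(J)}.
$$

The second model therefore has the same $\theta_o$, $H$, and $\Lambda$. Since its $\Sigma_2$ is zero, its sampling variance is $\Lambda$.

In both models, the sample gradient converges to $\dot Q$ in $C^1(\Theta)$. Regularity of the first model thus implies that $\dot Q$ vanishes only at $\theta_o$, where $\ddot Q>0$. Together with compactness, this verifies the asserted conditions for the second model.

In either model, given the sample, the updates are i.i.d. from some $\hat F$ on the same finite set, with $\hat F-F=O_p(n^{-1/2})$. On $\{\|\hat F-F\|\le Cn^{-1/2}\}$, both chi-squared divergences between $\hat F^{\otimes N}$ and $F^{\otimes N}$ are bounded, because $N=O(n)$. By Cauchy–Schwarz, each unconditional law is mutually contiguous with $F^{\otimes N}$. ∎

### A.3 Proof of Theorem 2

Write $e_t=\theta_t^*-\hat\theta_n$. We use the following consequence of Lemmas 2–4 of Chen et al., which their proof of Theorem 8 applies to nonconvergent schedules. For every small $\eta>0$, there are constants $C,t_1$ and stopping times $\tau_n$ with $\limsup_n\mathbb P(\tau_n<\infty)\le\eta$ such that, for $t\ge t_1$,

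$$
\|e_t\|1\{\tau_n>t\}\le\eta,\qquad \mathbb E\big[\|e_t\|^21\{\tau_n>t\}\big]\le C\gamma_t.\tag{8}
$$

We set $\tau_n=0$ outside an event, of probability approaching one, on which $\hat\theta_n$ is interior and near $\theta_o$ and the sample moments in Assumption 1(2) are bounded. We bound each sum below after inserting $1\{\tau_n>t-1\}$, and then let $\eta\downarrow0$.

*Second moments.* Let $\mathbb E_{t-1}$ condition on the sample and the first $t-1$ iterations. Let $\hat\Omega(\theta)$ be the sample covariance of the moments, and put $A=\hat\Omega/B_g+\bar g_n\bar g_n'$. Independence of the batches gives

$$
\mathbb E_{t-1}X_tX_t'=\bar G_n'A\bar G_n+\frac1{nb_t}\sum_i\{G(z_i,\cdot)-\bar G_n\}'A\{G(z_i,\cdot)-\bar G_n\},
$$

with all terms evaluated at $\theta_{t-1}^*$. Suppose $t_1<t\le\tau_n$. The envelope and Lipschitz conditions, together with consistency of $\hat\theta_n$, then give

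$$
\big\|\mathbb E_{t-1}X_tX_t'-(\Sigma_1+\Sigma_2/b_t)/B_g\big\|\le C\|e_{t-1}\|+o_p(1),
$$

where the last term does not depend on $t$. For the same $t$, we have $\mathbb E_{t-1}\|X_t\|^4\le C$, since $p>2$.

Take any deterministic weights with $\sum|\omega_t|=O(1)$ and $\max|\omega_t|\to0$. The martingale part of $\sum\omega_tX_tX_t'$ has variance $O(\sum\omega_t^2)=o(1)$. By (8), $\sum_{t>t_1}|\omega_t|\|e_{t-1}\|=o_p(1)$. The first $t_1$ terms are negligible, because each fixed $X_t$ is $O_p(1)$ by the linear growth of $g$. Thus

$$
\sum_t\omega_tX_tX_t'=B_g^{-1}\sum_t\omega_t(\Sigma_1+\Sigma_2/b_t)+o_p(1).\tag{9}
$$

*Curvature.* The update rule implies

$$
\gamma_t^{-1}(e_te_t'-e_{t-1}e_{t-1}')=\gamma_tX_tX_t'-X_te_{t-1}'-e_{t-1}X_t'.\tag{10}
$$

Summed over $I$, the left side is $O_p(1)$ by (8) and summation by parts. Also, $\Gamma\asymp N^{1-a}\to\infty$.

Write $X_t=\nabla\bar Q_n(\theta_{t-1}^*)+\zeta_t$, where $\zeta_t$ is a martingale difference. Then $\sum_I\zeta_te_{t-1}'=O_p(\Gamma^{1/2})$. The first-order condition at $\hat\theta_n$ gives

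$$
\nabla\bar Q_n(\theta)=\bar G_n(\theta)'\{\bar g_n(\theta)-\bar g_n(\hat\theta_n)\}+\{\bar G_n(\theta)-\bar G_n(\hat\theta_n)\}'\bar g_n(\hat\theta_n).
$$

Here $\bar g_n(\hat\theta_n)=o_p(1)$, and (8) gives $\max_I\|e_{t-1}\|=o_p(1)$. Hence $\nabla\bar Q_n(\theta_{t-1}^*)=He_{t-1}+o_p(1)\|e_{t-1}\|$, uniformly over $I$.

Next, $\sum_I\|e_{t-1}\|^2=O_p(\Gamma)$ by (8), and $N\|\bar\theta_N^*-\hat\theta_n\|^2=O_p(1)$ by (2). It follows that $S=\Gamma^{-1}\sum_Ie_{t-1}e_{t-1}'+o_p(1)$. Summing (10) and dividing by $\Gamma$ now gives

$$
HS+SH=U+o_p(1).
$$

By (9), $U\ge\Sigma_1/B_g+o_p(1)$. If $v$ is a unit eigenvector for $\lambda_{\min}(S)$, then $2\lambda_{\min}(S)\,v'Hv=v'Uv+o_p(1)$. Thus $\lambda_{\min}(S)$ is bounded away from zero with probability approaching one.

The inverse of the map $A\mapsto AS+SA$ has norm $1/\{2\lambda_{\min}(S)\}$ with respect to the Frobenius norm. Therefore $\hat H\to H$ in probability.

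Equation (9) with equal weights now gives $\hat\Lambda\to\Lambda$. With the weights in (7), it gives $\hat V\to V$. The coverage statements follow from (2) and $s_n\le\bar s_n$. ∎

### A.4 Proof of Corollary 1

Sufficiency is Theorem 2(ii). For necessity, let $c_0=\liminf NB_g/(n+NB_g)$, which is positive. Apply Theorem 1 with $\varepsilon\le1/2$. At $\rho=0$, we have $\limsup s_n^2/\bar s_n^2\le1-c_0/2$.

An interval with oracle length would make the left side of (3) at most $\Psi(q_\alpha\sqrt{1-c_0/2})$. This number is below $1-\alpha$ and does not depend on $\varepsilon$, which contradicts (3) for small $\varepsilon$. ∎

### A.5 Proof of Proposition 2

In (4), take $w\equiv1$ and $(x,v)\in\{0,1\}^2$. Let the means $F=(\mathbb Ex,\mathbb Ev)$ range over a small ball around $(1/2,1/2)$, and let the correlation be $\pm(1-\varepsilon/2)$. All four cells then have positive probability. The third moment has nonzero mean at every $\theta$, so the model is misspecified.

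By (5), the population minimizer is $\mathbb Ex+\mathbb Ev$, and $\hat\theta_n=\bar x+\bar v$. Hence $V_\pm=\operatorname{Var}(x+v)$, and $V_-\le\varepsilon V_+$ when the ball is small.

Each update equals $\theta$ minus the sum of the moment-batch mean of $x$ and the Jacobian-batch mean of $v$. The conditional law of all the updates therefore depends on the sample only through $(\bar x,\bar v)$.

Add independent uniform variables on $[-1/(2n),1/(2n)]$ to $\bar x$ and $\bar v$, and call the result $F^\circ$. Rounding recovers $(\bar x,\bar v)$. Thus, for any $N$, the updates are generated from $F^\circ$ by a rule that does not depend on the sign.

Draw $F$ from a continuous, compactly supported density $\pi$. The local limit theorem allows us to couple $F^\circ$ with $F+n^{-1/2}A_FW$, where $A_FA_F'=\operatorname{Var}(x,v)$ and $W$ is standard normal and independent of $F$. Steps 2 and 3 of Appendix B.3 then give (6) with variance $V_\pm$, where $Z$ is independent of $F^\circ$ and the updates.

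Conditional on these, coverage under the plus sign is at most $\Psi(\sqrt n|C_n|/\{2\sqrt{V_+(F^\circ)}\})+o_p(1)$. The two applications of Fatou's lemma in Appendix A.1 complete the proof. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Fix $\iota_0\in\mathcal I$ and define

$$
x=\sum_\iota p_\iota u(\iota),\qquad v=\big(1\{i=\iota\}-p_\iota\big)_{\iota\ne\iota_0},\qquad w=\big(u(\iota)-u(\iota_0)\big)_{\iota\ne\iota_0}.
$$

Then $\tilde x+v'\tilde w=\tilde u(i)$. Averaging (5) over the two batches gives the stated updates, and the iterates remain in $\Theta$.

Since $\mathbb Ev=\mathbb Ew=0$, we have $\mathbb Eg(z,\theta)=(\theta-\vartheta,0,0)'$ and $G_o=(1,0,0)'$. This gives identification, $H=1$, and $V=\operatorname{Var}x$.

The vector $(x,w)$ is an invertible linear function of $u$. The vector $v$ is independent of $u$ and has a nonsingular covariance matrix. As $g(z,\theta_o)$ is an invertible affine function of $(x,v,w)$, it follows that $\Omega>0$.

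Finally, (5) gives $\bar Q_n(\theta)=\frac12(\theta-\hat\theta_n)^2$, where $\hat\theta_n=\bar x+\bar v'\bar w\in[-L,L]$. The moments and their derivatives are bounded on $\Theta$. The rest of Assumption 1 follows. ∎

### B.2 Proof of Lemma 2

We identify a law on the integers with its generating function in a variable $y$. Let $E_D$ be the $2D$-dimensional space of real Laurent polynomials $f(y)=\sum_{|j|\le D}f_jy^j$ with $\sum_jjf_j=0$. Let $\mathcal A_D=\{f\in E_D:f(1)=1\}$.

**Step 1: a spanning property.** We claim that if $D\ge3$ and $\mathcal U\subset\mathcal A_D$ is nonempty and relatively open, then $\{f^k:f\in\mathcal U\}$ has affine hull $\mathcal A_{kD}$.

Suppose a linear functional vanishes on these powers. By homogeneity, it vanishes on $f^k$ for $f$ in an open subset of $E_D$, and hence for every $f\in E_D$. By polarization, it vanishes on every product of $k$ elements of $E_D$. It therefore suffices to show that these products span $E_{kD}$.

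Let $D'\ge D$. The products of $E_D$ and $E_{D'}$ include $E_{D'}$, because $1\in E_D$. Each integer $e$ with $D'<e\le D+D'$ can be written as $j+j'$, with $2\le j\le D$ and $2\le j'\le D'$. The product $(y^j-jy)(y^{j'}-j'y)$ has degree $e$ and no negative powers.

These $D$ products and their images under $y\mapsto1/y$ add $2D$ independent elements. The products thus span $E_{D+D'}$, and induction proves the claim.

**Step 2: the arrays.** Put $D=B_GL$ and $r=2DB_g-1$. A row is a pair $(k,l)\in\{0,\ldots,r\}\times\{1,\ldots,K\}$. Its *class* $k$ has probabilities $(1-\sum_k\eta_k,\eta_1,\ldots,\eta_r)$. Its *label* $l$ is uniform and independent of the class.

Let $(c_0,\ldots,c_r)\in\mathcal S^{r+1}$ be a mean-zero random vector, to be chosen in Step 3. For small $\kappa>0$ and $|\vartheta|<\kappa^2$, draw the column $u$ from the following mixture.

| Type | Probability | Entry in row $(k,l)$ |
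|---|---|---|
| Common | $\kappa\rho$ | $\sigma_1+\cdots+\sigma_{B_G}$ |
| Idiosyncratic | $\kappa(1-\rho)$ | $B_G\sigma_l$ |
| Control | $\kappa^2$ | $c_k$ |
| Constant (two types) | $(\kappa^2\pm\vartheta)/2$ | $\pm1$ |
| Diffuse | $\kappa^2$ | i.i.d. uniform on $\mathcal S$ |
| Null | $1-\kappa-3\kappa^2$ | $0$ |

Every entry has mean $\vartheta$, and the diffuse type gives full support. For any admissible $\vartheta$, $\eta$, and controls,

$$
V=\kappa\{\rho B_G+(1-\rho)B_G^2/K\}+O(\kappa^2),
$$

$$
B_g\Lambda=\operatorname{Var}\Big(B_G^{-1}\sum_{m\le B_G}u(i_m)\Big)=\kappa\{B_G+O(1/K)\}+O(\kappa^2).
$$

The implied constants depend only on $B_G$. Fix $\kappa$ small enough that the two inequalities in the lemma hold for all large $K$.

Let $\Phi_{K,\rho}(\vartheta,\eta)$ be the generating function of $B_GB_gY$. Condition on a Jacobian batch with distinct labels and classes $\mathbf k=(k_1,\ldots,k_{B_G})$. The sum of one column over this batch has generating function $f_\vartheta+\kappa^2h_{\mathbf k}$. Here $h_{\mathbf k}$ is the generating function of $\sum_mc_{k_m}$, and $f_\vartheta$ collects the other column types.

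The common and idiosyncratic sums have the same law, so $f_\vartheta$ does not depend on $\rho$, $K$, or $\mathbf k$. Define

$$
\Phi_\infty(\vartheta,\eta)=\mathbb E_{\mathbf k}\big[(f_\vartheta+\kappa^2h_{\mathbf k})^{B_g}\big].
$$

Each pattern of ties among the labels contributes a polynomial in $(\vartheta,\eta,\rho)$ that does not depend on $K$. Patterns containing a tie have total probability $O(1/K)$. Hence $\Phi_{K,\rho}\to\Phi_\infty$ in $C^1$ on bounded sets, uniformly in $\rho$.

**Step 3: the controls.** Let $c_0$ be uniform on $\mathcal S$, and let $h_k$ be the generating function of $c_k+(B_G-1)c_0$. Then

$$
\frac{\partial\Phi_\infty}{\partial\eta_k}(0,0)=B_G\big\{(f_0+\kappa^2h_k)^{B_g}-(f_0+\kappa^2h_0)^{B_g}\big\}.\tag{11}
$$

To see which $h_k$ are attainable, start with $c_k$ uniform and independent of $c_0$. Perturbing its conditional law given $c_0=c$ produces any small zero-sum change of $h_k$ supported on $(B_G-1)c+\mathcal S$. Consecutive such sets overlap, and together they cover $\{-D,\ldots,D\}$. These changes therefore span all zero-sum vectors on that set.

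The mean of $h_k$ equals $\mathbb Ec_k$. As $c_k$ ranges over mean-zero choices, $f_0+\kappa^2h_k$ thus covers a relatively open subset of $\mathcal A_D$.

By Step 1, we can choose $c_1,\ldots,c_r$, conditionally independent given $c_0$, so that the vectors (11) form a basis for the $r$-dimensional direction space of $\mathcal A_{DB_g}$. The derivative in $\vartheta$ lies outside that space, because it changes the mean. The derivative of $\Phi_\infty$ at $(0,0)$ is therefore an isomorphism onto the direction space of the full simplex.

**Step 4: inversion.** The derivative remains invertible at some point $\lambda^*=(0,\eta^*)$ at which all class probabilities are positive. Call this derivative $A$. Choose a closed ball $\mathcal B$ of admissible parameters around $\lambda^*$ on which $\|I-A^{-1}\nabla\Phi_\infty\|\le1/4$.

Let $\mathcal O$ be a sufficiently small open ball around $\Phi_\infty(\lambda^*)$, and take $K$ large. For every $\rho$ and every $F\in\mathcal O$, the map

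$$
\lambda\mapsto\lambda+A^{-1}\{F-\Phi_{K,\rho}(\lambda)\}
$$

sends $\mathcal B$ into its interior and has Lipschitz constant at most $1/2$. Its fixed point solves $\Phi_{K,\rho}(\lambda)=F$ and is smooth in $F$ by the inverse function theorem. This fixed point defines $\mu_{\rho,F}$. ∎

### B.3 Proof of Lemma 3

Write $\mu_F=\mu_{\rho,F}$. Let $\mathcal L(\mu)$ be the law of $Y$ when the pairs $(i,u)$ are drawn i.i.d. from $\mu$. This is a polynomial map, and $\mathcal L(\mu_F)=F$. Given the empirical law $\hat\mu$ of the pairs, the $Y_t$ with $t>t_0$ are i.i.d. from $\mathcal L(\hat\mu)$.

**Step 1: Gaussian replacement.** Add independent uniform variables on $[-1/(2n),1/(2n)]$ to all but one coordinate of $\hat\mu$, and adjust the last coordinate to preserve the sum. Call the result $\tilde\mu$.

By the multinomial local limit theorem and Scheffé's lemma, $\sqrt n(\tilde\mu-\mu_F)$ converges in total variation to $A_FW$ for each $F$. Here $W$ is standard normal and

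$$
A_F=\operatorname{diag}(\sqrt{\mu_F})-\mu_F\sqrt{\mu_F}\,',
$$

which is smooth in $F$. We may therefore take $W$ independent of $F$, with $\tilde\mu=\mu_F+n^{-1/2}A_FW$ on an event of probability approaching one. Put

$$
F^\circ=\mathcal L\big(\mu_F+n^{-1/2}A_FW\big).
$$

With probability approaching one, $\|F^\circ-\mathcal L(\hat\mu)\|\le C/n$, and all atoms of both laws are bounded away from zero. Their squared Hellinger distance is then $O(n^{-2})$. Their $N$-fold products thus differ in total variation by $O(\sqrt N/n)=o(1)$. We can therefore couple the $Y_t$ with draws $Y_t^\circ$ that are i.i.d. from $F^\circ$ given $(F,W)$.

**Step 2: independence.** For fixed $W$, the map $F\mapsto F^\circ$ converges to the identity in $C^1$ on a closed ball containing the support of $\pi$. It is eventually injective there. By the change-of-variables formula and continuity of $\pi$, the image of $\pi$ converges to $\pi$ in total variation.

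Integrating over $W$ shows that the law of $(F^\circ,W)$ converges in total variation to $\pi\otimes\mathcal N(0,I)$. After modifying $(F^\circ,W,(Y_t^\circ))$ on an event of vanishing probability, we may take this product law to be exact.

**Step 3: the sampling error.** The mean of $\mathcal L(\mu)$ is $\sum_\iota\mu(i=\iota)\,\mathbb E_\mu u(\iota)$. Under $\mu_F$, all the means $\mathbb Eu(\iota)$ are equal. The derivative of this expression in a zero-sum direction $\nu$ is therefore $\int x\,d\nu$, where $x=\sum_\iota p_\iota u(\iota)$. Since $F^\circ-F=o_p(1)$, a Taylor expansion gives

$$
\theta_o(F^\circ)-\theta_o(F)=n^{-1/2}\ell(F^\circ)'W+o_p(n^{-1/2}),
$$

where $\ell$ is continuous and $\|\ell(F)\|^2=\operatorname{Var}x=V_\rho(F)$.

Set $Z=-\ell(F^\circ)'W/\|\ell(F^\circ)\|$. By Step 2, this variable is standard normal and independent of $(F^\circ,(Y_t^\circ))$. This proves (6). ∎
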